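# On the Dual and Inverse Problems of Single-Machine Scheduling with Release Dates: A Short Proof by Explicit Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lazarev, Pravdivets and Werner showed that the dual problem of $1\mid r_j\mid\varphi_{\max}$ with non-decreasing penalties and the inverse problem of $1\mid r_j\mid L_{\max}$ can be solved in $O(n^2)$ time, and that both yield lower bounds for the original problems. Here every job starts as early as its release date and the job sequence allow. We give a short, self-contained proof by writing down the two optimal values explicitly. The main simplification concerns the inverse problem, where an iterated exchange argument is replaced by the inspection of two jobs of an arbitrary schedule. The formulas also reduce both running times to $O(n\log n)$ operations, plus $n$ penalty evaluations for the dual problem.

**Keywords:** single-machine scheduling; release dates; dual problem; inverse problem; minimum lateness

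**MSC:** 90B35

## 1. Introduction

A single machine, available from time $\tau$, has to process the jobs of a set $N=\{1,\ldots,n\}$ one at a time and without preemption. Job $j$ has a release date $r_j$, a processing time $p_j\ge 0$ and a due date $d_j$. After replacing each $r_j$ by $\max\{r_j,\tau\}$, we may disregard $\tau$. For $X\subseteq N$, let $p(X)=\sum_{j\in X}p_j$.

A *schedule* is an arbitrary permutation $\pi=(j_1,\ldots,j_n)$ of $N$, with starting and completion times

$$S_{j_1}=r_{j_1},\qquad S_{j_m}=\max\{r_{j_m},C_{j_{m-1}}\}\quad(m\ge 2),\qquad C_j=S_j+p_j. \tag{1}$$

Thus the machine waits only for the release of the next job in the sequence. The set of these (semi-active) schedules is denoted by $\Pi(N)$, and $L_j=C_j-d_j$ is the lateness of job $j$.

Minimizing the maximum lateness is strongly NP-hard [1]. In [2], Lazarev, Pravdivets and Werner studied two companion problems: a dual problem for arbitrary non-decreasing penalties, and the inverse problem of maximizing the minimum lateness over $\Pi(N)$. Their main result is that both can be solved in $O(n^2)$ time and bound the original optimum from below. They attribute the reduction of the dual problem to the last position and the dual bound to [3], and the inverse bound to [4].

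Most of the work in [2] goes into the inverse problem. There, an optimal schedule is rearranged by two alternating steps. One removes idle times, and the other exchanges adjacent jobs. An exchange may create new idle time, so a case distinction is made and the process has to be repeated until it stops.

A second route to polynomial solvability is implicit in earlier work. For equal release dates, the inverse problem is solved by the minimum slack rule, which orders the jobs by $d_j-p_j$ [5]. In [6], Aloulou, Kovalyov and Portmann reduce the maximization of any regular objective over semi-active schedules, without precedence constraints, to $n$ problems with $n-1$ simultaneously available jobs (we rely on the statement in their abstract). This route requires a proof of the reduction, a proof of the rule, and the solution of $n$ subproblems.

In this paper, the inverse problem is settled by two direct estimates, with no rearrangement of a given schedule and no reduction to other instances. The minimum slack rule comes out as a special case. For the dual problem, the proof in [2] is already short. We keep its first step and replace the rest by a formula, whose proof includes the optimality of the release date order that [2] takes as known.

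Both proofs use one observation. Call the last job $c$ of a schedule with $S_c=r_c$ its *critical job*. It exists, because the first job starts at its release date. By (1),

$$\text{every job after } c \text{ starts when the preceding job is completed.} \tag{2}$$

This device is classical, as is the idea of bounding the lateness through the first or last job of a subset, see e.g. [7,8]. Our contribution is formula (5) below with its direct proof and, to a lesser extent, formula (3). We are not aware of earlier statements of these formulas. No cited result is used in the proofs.

Section 2 treats the dual problem and Section 3 the inverse problem. Section 4 contains a small example, and Section 5 concludes. The branch and bound algorithm of [2] and its side remarks on precedence constraints and parallel machines are not considered.

## 2. The Dual Problem

Let each job $j$ have a non-decreasing penalty function $\varphi_j$. With $j_m$ denoting the $m$-th job of $\pi$, the optimal values of the problem $1\mid r_j\mid\varphi_{\max}$ and of its dual are

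$$\mu^*=\min_{\pi\in\Pi(N)}\ \max_{1\le m\le n}\varphi_{j_m}(C_{j_m}(\pi))$$

and

$$\nu^*=\max_{1\le m\le n}\nu_m,\qquad\text{where}\quad \nu_m=\min_{\pi\in\Pi(N)}\varphi_{j_m}(C_{j_m}(\pi)).$$

In this section, the jobs are numbered so that $r_1\le\cdots\le r_n$. For $k\in N$, put

$$\sigma_k=(1,\ldots,k-1,k+1,\ldots,n,k),\qquad T_k=\max_{j\in N}\bigl\{r_j+p(\{j,\ldots,n\}\cup\{k\})\bigr\}.$$

**Lemma 1.** *For non-decreasing penalty functions,*

$$\nu^*=\nu_n=\min_{k\in N}\varphi_k(T_k). \tag{3}$$

*If $k$ attains this minimum, then the last job of $\sigma_k$ has penalty $\nu^*$.*

**Proof.** The first equality is shown as in [2]. Take a schedule attaining $\nu_n$ and move its first $n-m$ jobs to the end. By (1), none of the other $m$ jobs is delayed, and the former last job is now in position $m$. Hence $\nu_m\le\nu_n$.

Next, consider any schedule ending with $k$, and let $j\in N$. The jobs $j,\ldots,n$ start no earlier than $r_j$, and so does the last job $k$. All of them are completed by time $C_k$, so $C_k\ge T_k$.

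In $\sigma_k$, the critical job $c$ and all later jobs belong to $\{c,\ldots,n\}\cup\{k\}$, so (2) gives $C_k(\sigma_k)\le T_k$. Thus $T_k$ is the earliest completion time of $k$ in the last position, and $\sigma_k$ attains it. The claim follows since $\varphi_k$ is non-decreasing. □

---

**Algorithm 1:** The dual problem

1. Sort the jobs so that $r_1\le\cdots\le r_n$.
2. Set $M_{n+1}=-\infty$. For $j=n,\ldots,1$, set $M_j=\max\{M_{j+1},\ r_j+p_j+\cdots+p_n\}$.
3. For each $k\in N$, compute $T_k=\max\{M_1,\ p_k+M_{k+1}\}$.
4. Choose $k$ minimizing $\varphi_k(T_k)$, and return this value and $\sigma_k$.

---

Step 3 agrees with the definition of $T_k$, because the $j$-th term there is $r_j+p_j+\cdots+p_n$, increased by $p_k\ge0$ when $j>k$. With a running sum in step 2, everything after the sorting takes linear time.

**Theorem 1.** *For non-decreasing penalty functions, the dual problem of $1\mid r_j\mid\varphi_{\max}$ can be solved with $O(n\log n)$ operations and $n$ penalty evaluations. Moreover, $\mu^*\ge\nu^*$.*

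**Proof.** Algorithm 1 is correct by Lemma 1. In every schedule, the last job has penalty at least $\nu_n=\nu^*$, which gives the inequality. □

## 3. The Inverse Problem of the Maximum Lateness Problem

The inverse problem $1\mid r_j\mid\max L_{\min}$ asks for a schedule attaining

$$\lambda^*=\max_{\pi\in\Pi(N)}L_{\min}(\pi),\qquad\text{where}\quad L_{\min}(\pi)=\min_{j\in N}L_j(\pi).$$

Let $a_j=d_j-p_j$, so that $L_j=S_j-a_j$. In this section, the jobs are numbered so that $a_1\le\cdots\le a_n$. Put

$$P_j=p(\{1,\ldots,j-1\}),\qquad A=\max_{j\in N}\,(a_j-P_j),\qquad b_k=r_k-\max\{a_k,A\}, \tag{4}$$

and, as in [2], let $\pi_k=(k,1,\ldots,k-1,k+1,\ldots,n)$.

**Lemma 2.** *We have*

$$\lambda^*=\max_{k\in N}b_k, \tag{5}$$

*and $\pi_k$ is optimal whenever $k$ attains this maximum.*

**Proof.** The schedule $\pi_k$ begins at time $r_k$. Hence a job $j\le k$ has $L_j\ge r_k-a_j\ge r_k-a_k$. A job $j>k$ is preceded by all of $1,\ldots,j-1$, so it has $L_j\ge r_k+P_j-a_j\ge r_k-A$. Therefore $L_{\min}(\pi_k)\ge b_k$.

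Conversely, fix $m$ with $A=a_m-P_m$. In an arbitrary schedule $\pi$, let $c$ be the critical job, and let $i$ be the first job that belongs to $\{m,\ldots,n\}$. The jobs before $i$ have total processing time at most $P_m$. So $S_i\le r_c+P_m$: this follows from (2) if $i$ comes after $c$, and otherwise $S_i\le S_c=r_c$. Since $a_i\ge a_m$, we obtain

$$L_c=r_c-a_c\qquad\text{and}\qquad L_i\le r_c+P_m-a_m=r_c-A.$$

Therefore $L_{\min}(\pi)\le b_c$. □

In particular, some optimal schedule has all jobs but the first in non-decreasing order of $d_j-p_j$. This is Lemma 2 of [2]. If all release dates are equal, then $k=1$ attains the maximum in (5), which is the minimum slack rule.

---

**Algorithm 2:** The inverse problem

1. Sort the jobs so that $a_1\le\cdots\le a_n$.
2. Compute $P_1,\ldots,P_n$, then $A$, then $b_1,\ldots,b_n$ by (4).
3. Choose $k$ maximizing $b_k$, and return this value and $\pi_k$.

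---

Steps 2 and 3 take linear time, and only one schedule is constructed.

**Theorem 2.** *The problem $1\mid r_j\mid\max L_{\min}$ over the schedules (1) can be solved with $O(n\log n)$ operations. Moreover, the optimal value $\mu^*$ of $1\mid r_j\mid L_{\max}$ satisfies $\mu^*\ge\lambda^*$.*

**Proof.** Algorithm 2 is correct by Lemma 2. For the job $k$ that it chooses, every schedule has $L_k\ge r_k-a_k\ge b_k=\lambda^*$. □

## 4. A Numerical Example

Table 1 shows an instance with $\varphi_j(t)=t-d_j$ for which the numberings of Sections 2 and 3 coincide. Here $A=\max\{0,2,4\}=4$.

**Table 1.** The two formulas for an instance with three jobs.

| $j$ | $r_j$ | $p_j$ | $d_j$ | $T_j$ | $\varphi_j(T_j)$ | $a_j$ | $P_j$ | $b_j$ |
|---|---|---|---|---|---|---|---|---|
| 1 | 0 | 2 | 2 | 11 | 9 | 0 | 0 | −4 |
| 2 | 5 | 3 | 7 | 10 | 3 | 4 | 2 | 1 |
| 3 | 6 | 1 | 10 | 9 | −1 | 9 | 5 | −3 |

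We read off $\nu^*=-1$, attained by $\sigma_3=(1,2,3)$, and $\lambda^*=1$, attained by $\pi_2=(2,1,3)$.

An individual $b_k$ need not be the value of $\pi_k$. In this instance $L_{\min}(\pi_1)=-1>b_1$, because $\pi_1$ contains idle time. The proof of Lemma 2 can ignore such a gain, since every schedule is bounded by the number $b_c$ of its own critical job, here $b_2$.

## 5. Conclusions

The polynomial solvability results and the two lower bounds of [2] follow from formulas (3) and (5), under the same assumptions and with $O(n\log n)$ operations in place of $O(n^2)$. In the inverse problem, all interaction between the jobs is captured by the single number $A$, which does not depend on the release dates. Once $A$ is known, each candidate for the first position is rated from its own data, and two jobs of any competing schedule show that it cannot beat the best candidate.

## References

1. Lenstra, J.K.; Rinnooy Kan, A.H.G.; Brucker, P. Complexity of Machine Scheduling Problems. *Ann. Discret. Math.* **1977**, *1*, 343–362.
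2. Lazarev, A.A.; Pravdivets, N.; Werner, F. On the Dual and Inverse Problems of Scheduling Jobs to Minimize the Maximum Penalty. *Mathematics* **2020**, *8*, 1131.
3. Lazarev, A.A. Dual of the Maximum Cost Minimization Problem. *J. Sov. Math.* **1989**, *44*, 642–644.
4. Lazarev, A.A. *Scheduling Theory. Methods and Algorithms*; ICS RAS: Moscow, Russia, 2019. (In Russian)
5. Conway, R.W.; Maxwell, W.L.; Miller, L.W. *Theory of Scheduling*; Addison-Wesley: Reading, MA, USA, 1967.
6. Aloulou, M.A.; Kovalyov, M.Y.; Portmann, M.-C. Maximization Problems in Single Machine Scheduling. *Ann. Oper. Res.* **2004**, *129*, 21–32.
7. McMahon, G.; Florian, M. On Scheduling with Ready Times and Due Dates to Minimize Maximum Lateness. *Oper. Res.* **1975**, *23*, 475–482.
8. Carlier, J. The One-Machine Sequencing Problem. *Eur. J. Oper. Res.* **1982**, *11*, 42–47.
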